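\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\pAR}{p_{\mathrm{AR}}}
\newcommand{\pMQ}{p_{\mathrm{MQAR}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Optimal Recall Scaling Laws in Mamba:\\
Removing the Vocabulary Factor via One-Sided Hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Associative Recall (AR) asks a sequence model to return the value that its context paired with a given key. Koren et al.\ showed that a simplified single-layer Mamba with embedding size $D$ and state size $N$ recalls $N_f$ facts over a vocabulary of size $V$ with high probability using $ND=O(N_f\log V)$, and argued that these dimensions are necessary. We remove the factor $\log V$ in the same model. An explicit circuit has error at most $30N_f/(ND)$ for every $V$. It uses $O(\log V)$-bit integers, so at constant error it also meets the information-theoretic bound on the number of state bits. The idea is to make all interference between facts nonpositive, so that no wrong answer is ever promoted. We then prove converses for arbitrary real weights. Whenever $V/N_f\to\infty$, the best accuracy tends to one if and only if $ND/N_f\to\infty$. For large vocabularies, polynomial in $N_f$ when $ND/N_f$ is bounded, the best odds of recall are $\Theta(ND/N_f)$. Finally, restoring selective decay and gating gives exact recall on every context with $ND=O(N_f)$.
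\end{abstract}

\section{Introduction}
Recurrent architectures such as Mamba~\citep{gu} replace the growing cache of a Transformer by a state of fixed size. This limits how much of the context they can retrieve, and Associative Recall (AR)~\citep{ba} and its multi-query version (MQAR)~\citep{zoology} are the usual tests of that limit. For a simplified single-layer Mamba, \citet{koren} identify a recall circuit built from Johnson--Lindenstrauss (JL) embeddings. Their main theorem states that $ND=O(N_f\log V)$ suffices for high-probability recall. They refine it to the approximate law
\begin{equation}\label{eq:gauss}
\pAR\approx\Phi\Bigl(\sqrt{ND/N_f}-\sqrt{2\log V}\Bigr),
\end{equation}
where $\Phi$ is the normal CDF, and infer that error $\delta$ requires $ND=\Omega(N_f\log(V/\delta))$ \citep[Thms.~3.2 and~4.2, Rem.~4.4]{koren}.

The term $\sqrt{2\log V}$ is the largest upward fluctuation among $V$ wrong logits. We show that the architecture does not have to pay for it. The key and query projections are separate matrices, and they can be chosen so that a query matches its own key positively and every other key nonpositively. Other facts can then only lower a logit, and it is enough to protect the single correct one. For instance, at $ND\asymp N_f\sqrt{\log V}$, Eq.~\ref{eq:gauss} tends to zero as $V$ grows, while the accuracy of our circuit tends to one.

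\textbf{Our main contributions} are as follows. (1) We give a recall circuit, in the model of \citet{koren}, whose dimensions do not depend on the vocabulary. (2) We prove lower bounds that assume nothing about the weights or their precision. (3) We combine the two into optimal scaling laws. (4) We show that selective decay allows exact recall with a linear number of state entries.

\paragraph{Paper roadmap.}
Sec.~\ref{sec:circuits} presents the circuits and Sec.~\ref{sec:laws} the scaling laws. Complete proofs are in Apps.~\ref{app:circuits} and~\ref{app:laws}. For AR, the guarantees are:
\begin{enumerate}
\item Error $\delta$ is achievable with $ND=O(N_f/\delta)$, for every $V$ (Thm.~\ref{thm:main}).
\item Vanishing error is achievable exactly when $ND/N_f\to\infty$, provided $V/N_f\to\infty$ (Thm.~\ref{thm:law}(i)).
\item Error $\delta\le\frac12$ requires $ND=\Omega(N_f/\delta)$ once $V\ge(N_f/\delta)^{C/\delta^2}$ (Thm.~\ref{thm:law}(ii)).
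\item With selective decay and gating, zero error is achievable with $ND=O(N_f)$ (Thm.~\ref{thm:exact}).
\end{enumerate}

\section{Background \& Related Work}\label{sec:background}
\paragraph{Associative Recall.}
Besides the high-probability bound above, \citet[Lem.~4.1]{koren} obtain exact recall with $ND=O(N_f^2\log^2V)$. An earlier Mamba construction of \citet{huang} gives every possible key its own state column. Gaussian crosstalk analyses of random codes appear in \citet{frady}. For Gaussian embeddings, \citet{barnfield} prove that a $d\times d$ linear memory retrieves $n$ associations at the threshold $d^2=2n\log n$, even if the matrix is optimized for the data; see also \citet{giorlandino}. Reading $k$ active features out of $m$ linearly takes nearly $k^2\log m$ dimensions in the worst case~\citep{garg}, and $O(k\log m)$ suffice with high probability~\citep{vompa}.

Closest to our use of designed embeddings is \citet{guo}. They fix unit keys and values, query with the keys themselves, and require success under every pairing. A $d\times d$ outer-product memory then holds $\Omega(d^{3/2})$ associations, and no linear read exceeds $O(d^2)$. Our setting allows a small error and separate query features, and reaches the quadratic order with keys drawn from an arbitrarily large vocabulary. Empirically, \citet{lindqvist} find that trained linear attention recalls about one pair per $32$ state entries at $V=8192$.

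\paragraph{Hashing and superposition.}
Several of our ingredients are known. Hash buckets with one-sided error underlie the Count-Min sketch~\citep{cormode}, and two-dimensional addressing is used in product-key memories~\citep{lample}. \citet{elhage} observe that negative interference is cheaper than positive interference. \citet[App.~C]{gurnee} encode arbitrarily many mutually exclusive features in a plane. Writing a squared difference as an inner product is a standard device in attention constructions.

\paragraph{AR and MQAR.}
We use the tasks of \citet{koren}. The vocabulary $\{1,\dots,V\}$ consists of $V/2\ge N_f$ keys and $V/2$ values. A context is $k_1,v_1,\dots,k_{N_f},v_{N_f}$, with uniformly random distinct keys and independent uniform values. In AR it is followed by one query $q=k_i$, with $i$ uniform, and the correct answer is $v_i$. In MQAR the total length is $L$. After the context, each stored key is queried once, at positions chosen independently of the tokens, and the other $L-3N_f$ positions hold independent uniform padding tokens. The model answers with its largest logit, with ties going to the smaller token. We write $\pAR$ and $\pMQ$ for the probability that a query is answered correctly.

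\paragraph{Mamba.}
We identify tokens with one-hot vectors $x_t\in\R^V$, and set $h_0=0$ and $x_t=0$ for $t\le0$. Let $D_{\rm in}=\mathrm{expand}\cdot D$. The \emph{single-layer simplified Mamba} \citep[Alg.~1]{koren} computes
\begin{equation}\label{eq:model}
\begin{gathered}
\hat x_t=\sum_{j=0}^{D_{\rm conv}-1}\mathrm{diag}(W_j)\,P_{\rm in}E\,x_{t-j},\qquad B_t=S_B\hat x_t,\qquad C_t=S_C\hat x_t,\\
h_t=h_{t-1}+\hat x_tB_t^\top,\qquad y_t=E^\top P_{\rm out}\,h_tC_t .
\end{gathered}
\end{equation}
Here $E\in\R^{D\times V}$, $P_{\rm in},P_{\rm out}^\top\in\R^{D_{\rm in}\times D}$, $W_j\in\R^{D_{\rm in}}$ and $S_B,S_C\in\R^{N\times D_{\rm in}}$.

The \emph{single-layer selective Mamba} is the block of \citep[Eqs.~1--3]{koren}. It applies SiLU to the sum that defines $\hat x_t$, and has step sizes $\Delta_t=\mathrm{SoftPlus}(S_\Delta\hat x_t)$ and a gate $\hat z_t=\mathrm{SiLU}(P_zEx_t)$. With $d$ indexing channels,
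\begin{equation}\label{eq:selective}
h_t^d=\exp(\Delta_t^dA)\odot h^d_{t-1}+\hat x^d_t\Delta^d_tB_t,\qquad
y_t=E^\top P_{\rm out}\bigl((h_tC_t)\odot\hat z_t\bigr).
\end{equation}
Neither model has biases, normalization or a residual connection.

\section{Vocabulary-Independent Recall Circuits}\label{sec:circuits}
\subsection{A One-Sided Circuit for MQAR}
We keep the copy-and-shift convolution of \citet{koren} and replace the JL embeddings. Keys are split into $M_k$ buckets and values into $M_v$ buckets.

\begin{theorem}[\textbf{One-sided recall circuit}]\label{thm:main}
For every $V$ and all integers $M_k,M_v\ge1$, there is a single-layer simplified Mamba with $N=3M_k$, $D=3M_k+2M_v$, $\mathrm{expand}=D_{\rm conv}=2$ and integer weights of absolute value at most $4V^2$, such that
\[
1-\pAR\le\frac{N_f}{M_k}\Bigl(\frac1{M_v}+\frac2V\Bigr),\qquad
1-\pMQ\le\frac{L}{2M_k}\Bigl(\frac1{M_v}+\frac2V\Bigr)+\frac{L-3N_f}{2V}.
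\]
For $M_k=M_v$, and $L=4N_f$ in MQAR, it satisfies
\[
1-\pAR\le\frac{30N_f}{ND},\qquad 1-\pMQ\le\frac{60N_f}{ND}+\frac{N_f}{2V}.
\]
In particular, AR is solved with error at most $\delta\in(0,1)$ using $ND\le120N_f/\delta$.
\end{theorem}

\begin{proof}[\textbf{Proof sketch}]
(The full proof is in App.~\ref{app:main}.) The logit of a token $u$ is a sum of terms $G(u,v)K(k,q)$, one for each stored pair $(k,v)$. Both kernels vanish across buckets. Within a key bucket, number the keys by integers $s$ and let $K=1-(s-s')^2$. This kernel has rank at most three, equals $1$ on the diagonal, and is nonpositive elsewhere. Within a value bucket, place the values on a short circular arc, so that $G\ge0$. Every other fact now lowers each logit or leaves it unchanged. The correct logit is lowered only by a fact that shares both buckets with the queried fact.
\end{proof}

The last term in the MQAR bounds accounts for padding that happens to spell out a second fact for the queried key.

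\begin{remark}[\textbf{Optimal number of state bits}]\label{rem:bits}
The state has $2ND$ integer entries of absolute value at most $16LV^4$. For AR at constant error it therefore occupies $O(N_f\log V)$ bits. This attains the $\Omega(N_f\log V)$-bit lower bound of \citet[Lem.~4.5]{koren}, with precision fully counted. Their dimension requirement $ND=\Omega(N_f\log(V/\delta))$ describes the JL circuit. By Thm.~\ref{thm:main}, it does not hold for the architecture.
\end{remark}

\subsection{A Selective Circuit for Exact Recall}
The error above comes from collisions between facts. Input-dependent decay can avoid them altogether.

\begin{theorem}[\textbf{Exact selective recall circuit}]\label{thm:exact}
For every $V$ and $L$, there is a single-layer selective Mamba with real weights, $N=1$, $D=12L+3$ and $\mathrm{expand}=D_{\rm conv}=2$ that has the following property on all inputs of length at most $L$. If $x_t$ is a key whose latest earlier occurrence is followed by a value $v$, then the answer at time $t$ is $v$. Hence $ND=O(N_f)$ suffices for every AR input, and for every MQAR input with $L=4N_f$ whose padding avoids the stored keys.
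\end{theorem}

\begin{proof}[\textbf{Proof sketch}]
(The full proof is in App.~\ref{app:exact}.) The channels hold the evaluations of a polynomial at $3L$ nodes. The decay caused by a token $u$ multiplies this polynomial by a factor that vanishes at $u$ and is large at every other token. The gate evaluates the polynomial at the query by Lagrange interpolation. Everything written before the matching key vanishes there, and the next value dominates everything written later.
\end{proof}

\section{Optimal Recall Scaling Laws}\label{sec:laws}
\subsection{Precision-Free Lower Bounds}
Counting bits cannot tell us whether the dimensions in Thm.~\ref{thm:main} can be reduced further. We use instead that writes are added and reads are linear.

Let $X_t=(x_{t-w+1},\dots,x_t)$ be the window of the last $w$ tokens. An \emph{additive memory} of dimension $S$ and window $w$ computes
\[
H_t=\sum_{\tau\le t}\phi(X_\tau)\in\R^S,\qquad y_t=\Psi_{X_t}(H_t),
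\]
where $\phi$ is an arbitrary function and each $\Psi_X:\R^S\to\R^V$ is an arbitrary affine map. The simplified Mamba is an additive memory with $H_t=P_{\rm out}h_t$, $S=ND$ and $w=D_{\rm conv}$. The definition also covers a single layer with gates, SiLU or several heads, as long as its state does not decay.

\begin{theorem}[\textbf{Lower bounds for additive memories}]\label{thm:lower}
For each $w$ there are constants $c,C>0$ with the following property. Let $N_f\ge C$, $S\ge1$ and $\lambda=2+S/N_f$. Every additive memory of dimension $S$ and window $w$ satisfies:
\begin{enumerate}
\item[(a)] if $\log V\ge C\lambda^2\log(\lambda N_f)$, then $1-\pAR\ge c/\lambda$;
\item[(b)] if $N_f\ge C\lambda$ and $V\ge C\lambda^2N_f$, then $1-\pAR\ge\lambda^{-C\lambda}$;
\item[(c)] if $V\ge2N_f^2$, then $\pAR\le CS/N_f$.
\end{enumerate}
(The proof is in App.~\ref{app:lower}.)
\end{theorem}

Part (a) is the main converse. If the error is much smaller than $1/\lambda$, a fact can be recalled in each of about $\lambda$ different contexts. Together these contexts contain many more than $S$ facts, so their writes span the write of the queried fact with small coefficients. Decoding regions are convex, so we can average the contexts and obtain a code for a Gaussian channel of bounded energy. Such a code has few codewords, which bounds $V$. This last step is the shift argument used to prove the dual Sudakov inequality~\citep[Sec.~3.3]{lt}.

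Part (c) counts sign patterns in the manner of \citet{cover}, and is an average-case counterpart of the capacity bound of \citet{guo}. It does not use additivity. It therefore also shows that Thm.~\ref{thm:exact} has the optimal order when $V\ge2N_f^2$. In turn, Thm.~\ref{thm:exact} shows that (a) and (b) fail once selective decay is allowed.

\subsection{Matching Scaling Laws}
Let $p^*(S)$ be the best AR accuracy of a single-layer simplified Mamba with $ND\le S$ and $\mathrm{expand}=D_{\rm conv}=2$, over all real weights.

\begin{theorem}[\textbf{Optimal recall scaling laws}]\label{thm:law}
There are absolute constants $c,C>0$ such that the following hold.
\begin{enumerate}
\item[(i)] Along any sequence with $N_f\to\infty$ and $V/N_f\to\infty$, we have $p^*(S)\to1$ if and only if $S/N_f\to\infty$.
\item[(ii)] Let $N_f\ge C$, $S\ge15$, $\lambda=2+S/N_f$ and $\log V\ge C\lambda^2\log(\lambda N_f)$. Then
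\[
c\,\frac{S}{N_f}\le\frac{p^*(S)}{1-p^*(S)}\le C\,\frac{S}{N_f}.
\]
\end{enumerate}
(The proof is in App.~\ref{app:law}.)
\end{theorem}

For large vocabularies, the optimal error thus decays as a power of $ND/N_f$, at a rate that does not involve $V$.

\section{Conclusions}
The simplified Mamba can recall $N_f$ facts to any fixed accuracy below one with $O(N_f)$ state entries, whatever the vocabulary. The vocabulary affects only the word length. For large vocabularies the price of error $\delta$ is a factor $\Theta(1/\delta)$, and selective decay removes that factor as well.

\paragraph{Limitations.}
These are results about what the architecture can represent. We report no experiments and do not claim that training finds our circuits, so the measurements of \citet{koren} are not contradicted. For errors well below $1/\log V$, Eq.~\ref{eq:gauss} gives the JL circuit smaller dimensions than Thm.~\ref{thm:main}. Outside the range of Thm.~\ref{thm:law}(ii), we have not determined the optimal error. The lower bounds are proved for AR and one layer. Thm.~\ref{thm:exact} uses exact real arithmetic, and we claim no bit optimality for it.

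\appendix
\section{Recall Circuits: Proofs}\label{app:circuits}
In both appendices, $n=N_f$ and $[m]=\{1,\dots,m\}$.

\subsection{A Planar Code for Values}
\begin{lemma}[\textbf{Integer points near an arc}]\label{lem:arc}
For each integer $U\ge1$ there are nonzero $z_1,\dots,z_U\in\{0,\dots,15U^2\}^2$ with $\ip{z_i-z_j}{z_i}\ge1$ whenever $i\ne j$.
\end{lemma}
\begin{proof}[\textbf{Proof}]
Let $Q=15U^2$, and obtain $z_i$ by rounding the coordinates of $Q(\cos(i/U),\sin(i/U))$ to the nearest integers. Each rounding error has norm at most $1$. Since $1-\cos\theta\ge\theta^2/3$ for $|\theta|\le1$,
\[
\ip{z_i-z_j}{z_i}\ge Q^2\Bigl(1-\cos\frac{i-j}{U}\Bigr)-4Q-2\ge\frac{Q^2}{3U^2}-4Q-2=Q-2\ge1.\qedhere
\]
\end{proof}

\subsection{One-Sided Recall Circuit}\label{app:main}
\begin{proof}[\textbf{Proof of Thm.~\ref{thm:main}}]
We specify the weights, give a deterministic condition for success, and bound the probability that it fails.

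\paragraph{Embeddings.}
Split the keys as evenly as possible into $M_k$ buckets, and the values into $M_v$ buckets. Let $a(k)$ and $b(v)$ be the bucket of a key and of a value. Number the tokens of each bucket $1,2,\dots$, and let $s(\cdot)$ be this number. Take $z_1,\dots,z_U$ from Lem.~\ref{lem:arc} with $U=\lceil V/(2M_v)\rceil$. In $\R^D=\R^{3M_k}\oplus\R^{2M_v}$, set
\[
Ek=\bigl(e_{a(k)}\otimes(1,s(k),s(k)^2),\ 0\bigr),\qquad
Ev=\bigl(0,\ e_{b(v)}\otimes z_{s(v)}\bigr).
\]
Let $\Pi_{\rm key}\in\R^{N\times D}$ extract the first summand, and let $\Pi_{\rm val}\in\R^{D\times D}$ be the orthogonal projection onto the second.

\paragraph{Projections and convolution.}
Let $P_{\rm in}=(I_D\mid I_D)^\top$, $W_1=(1_D,0_D)$ and $W_0=(0_D,1_D)$, so that $\hat x_t=(Ex_{t-1},Ex_t)$. Put
\[
F=\begin{pmatrix}1&0&-1\\0&2&0\\-1&0&0\end{pmatrix},\qquad
\begin{aligned}
S_B&=(\Pi_{\rm key}\mid0),\\
S_C&=\bigl(0\mid(I_{M_k}\otimes F)\Pi_{\rm key}\bigr),\\
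P_{\rm out}&=(0\mid\Pi_{\rm val}).
\end{aligned}
\]
All weights are integers of absolute value at most $4V^2$, and $(1,s,s^2)F(1,s',s'^2)^\top=1-(s-s')^2$.

\paragraph{Overall mechanism.}
Call $(x_{\tau-1},x_\tau)$ a \emph{pair} if it is a key followed by a value. At every other position $B_\tau=0$ or $P_{\rm out}\hat x_\tau=0$. At a query $x_t=q$, Eq.~\ref{eq:model} therefore gives token $u$ the logit
\[
y_t(u)=\sum_{\text{pairs }(k,v)\text{ before }t}G(u,v)\,K(k,q),
\]
where
\[
G(u,v)=\ip{Eu}{Ev},\qquad K(k,q)=\mathbf 1[a(k)=a(q)]\,\bigl(1-(s(k)-s(q))^2\bigr).
\]
We have $K(q,q)=1$, and $K(k,q)\le0$ for $k\ne q$. Also $G\ge0$, and $G(u,v)=0$ unless $u$ is a value in the bucket of $v$. By Lem.~\ref{lem:arc}, $G(u,v)<G(v,v)$ for every token $u\ne v$.

Let $(q,v^*)$ be the queried fact. Say that another pair $(k,v)$ is a \emph{duplicate} if $k=q$, and a \emph{collision} if $k\ne q$, $a(k)=a(q)$ and $b(v)=b(v^*)$. Suppose that neither occurs before time $t$. Then every other pair contributes zero to $y_t(v^*)$, and a nonpositive amount to every logit. Hence, for all $u\ne v^*$,
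\[
y_t(u)\le G(u,v^*)<G(v^*,v^*)=y_t(v^*),
\]
and the answer is correct.

\paragraph{AR.}
A second stored key lies in the bucket of $q$ with probability at most
\[
\frac{\lceil V/(2M_k)\rceil-1}{V/2-1}\le\frac1{M_k}.
\]
Independently, its value lies in the bucket of $v^*$ with probability at most $2U/V\le\beta$, where $\beta=1/M_v+2/V$. There are no duplicates, so a union bound gives error at most $(n-1)\beta/M_k$.

\paragraph{MQAR.}
Each additional pair ends at one of the $L-3n$ padding positions. The preceding token is padding, a different query, or $v_n$. It is thus a key other than $q$ in the bucket of $q$ with probability at most $1/M_k$, and it equals $q$ with probability at most $1/V$. Independently, the padding token is a value with probability $1/2$, and lies in the bucket of $v^*$ with probability at most $\beta/2$. The error is at most
\[
\Bigl(n-1+\frac{L-3n}2\Bigr)\frac\beta{M_k}+\frac{L-3n}{2V}\le\frac{L\beta}{2M_k}+\frac{L-3n}{2V}.
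\]

\paragraph{Equal bucket counts.}
Let $M_k=M_v=M$, so that $ND=15M^2$. If $M\le V/2$, then $\beta/M\le2/M^2=30/(ND)$. If $M>V/2$, no two keys share a bucket and there are no collisions. This proves the second pair of bounds. Finally, $M=\lceil\sqrt{2n/\delta}\rceil$ gives AR error at most $\delta$ with $ND\le120n/\delta$.
\end{proof}

\subsection{Selective Recall Circuit}\label{app:exact}
\begin{proof}[\textbf{Proof of Thm.~\ref{thm:exact}}]
We first solve the task with a polynomial, and then implement it in Eq.~\ref{eq:selective}.

\paragraph{The polynomial.}
Assign distinct points $z_v$ from Lem.~\ref{lem:arc}, with $U=V/2$, to the values, and put $z_k=0$ for keys. Then $\ip{z_v-z_u}{z_v}\ge1$ for every value $v$ and every token $u\ne v$. Let $Z=\max_v\|z_v\|_2$ and $\kappa=2Z^2+2$. Regarding tokens as integers in $[V]$, define
\[
p_u(\xi)=\kappa\,\xi\,(\xi-u)^2,\qquad
R_t(\xi)=\sum_{1\le\tau<t}z_{x_\tau}\prod_{\tau<s<t}p_{x_s}(\xi)\in\R^2.
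\]
Then $R_1=0$, $R_t=p_{x_{t-1}}R_{t-1}+z_{x_{t-1}}$ for $t\ge2$, and $\deg R_t<3L$.

\paragraph{Evaluation at the query.}
Let $x_t=q$, let $s^*$ be the latest earlier position of $q$, and let $v=x_{s^*+1}$ be a value. In $R_t(q)$, the terms with $\tau<s^*$ contain the factor $p_q(q)=0$, and the term $\tau=s^*$ has $z_q=0$. For $s^*<s<t$ we have $p_{x_s}(q)\ge\kappa$. So the term $\tau=s^*+1$ has a coefficient $\pi>0$, and the term $\tau=s^*+1+i$ has a positive coefficient of at most $\pi\kappa^{-i}$. Thus $R_t(q)=\pi(z_v+e)$ with $\|e\|_2\le Z/(\kappa-1)$. For every token $u\ne v$,
\[
\ip{z_v-z_u}{R_t(q)}\ge\pi\Bigl(1-\frac{2Z^2}{\kappa-1}\Bigr)>0.
\]
It remains to produce the logits $y_t(u)=\ip{z_u}{R_t(x_t)}$.

\paragraph{Nodes.}
Choose $m=3L$ distinct nodes $\xi_j\in(0,1/(2\kappa V^2))$, with Lagrange basis polynomials $\ell_j$. Every token exceeds every node, so the sign of $\ell_j(u)$ is the same for all tokens $u$. Moreover $0<p_u(\xi_j)<1/2$. Hence $\theta_j(u)=-\log p_u(\xi_j)$ exceeds $\log2$, and $\mathrm{SoftPlus}^{-1}(\theta_j(u))>0$.

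\paragraph{Weights.}
SiLU is a bijection of $[0,\infty)$. Any nonnegative function of a token can therefore be placed in a channel by storing its SiLU-preimage in one embedding coordinate. The convolution determines whether the channel sees the current or the previous token. With $u=x_{t-1}$, we use:
\begin{itemize}
\item $2m$ storage channels $(j,i)\in[m]\times[2]$, carrying $(z_u)_i/\theta_j(u)$;
\item $m$ channels carrying $\mathrm{SoftPlus}^{-1}(\theta_j(u))$, which $S_\Delta$ routes to the storage channels $(j,1)$ and $(j,2)$;
\item one channel carrying the constant $1$ from the current token, from which $B_t=C_t=1$.
\end{itemize}
Another $m$ embedding coordinates give the storage channels $(j,i)$ the gate $|\ell_j(x_t)|$. The last two embedding coordinates of each token $u$ hold $z_u$ itself. In total $D=4m+3=12L+3$, and we use $3m+1\le2D$ channels.

Set $A=-1$. The storage channels are zero at $t=1$, and afterwards Eq.~\ref{eq:selective} reads
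\[
h_t^{(j,i)}=p_{x_{t-1}}(\xi_j)\,h_{t-1}^{(j,i)}+(z_{x_{t-1}})_i.
\]
So $h_t^{(j,i)}=R_t(\xi_j)_i$. Let $P_{\rm out}$ add channel $(j,i)$, multiplied by the sign of $\ell_j$ on the tokens, to the $i$-th of the last two coordinates, and let its other entries be zero. Its output in these coordinates is $\sum_j\ell_j(x_t)R_t(\xi_j)=R_t(x_t)$. Applying $E^\top$ gives the required logits.
\end{proof}

\section{Optimal Recall Scaling Laws: Proofs}\label{app:laws}
\subsection{Two Geometric Lemmas}
We use three standard facts. Below, $\varepsilon$ is a uniform sign vector and $\gamma$ is a standard Gaussian vector.
\begin{itemize}
\item \emph{Paley--Zygmund.} If $Y\ge0$, $0<\Ex Y^2<\infty$ and $0<\theta<1$, then $\Pr(Y>\theta\,\Ex Y)\ge(1-\theta)^2(\Ex Y)^2/\Ex Y^2$.
\item \emph{Khinchin--Kahane}~\citep{lo}. Every seminorm on $\R^r$ satisfies $\Ex\|\varepsilon\|^2\le2(\Ex\|\varepsilon\|)^2$.
\item \emph{Gaussian concentration}~\citep{lt}. If $f$ is $\ell$-Lipschitz and $s>0$, then $\Pr(f(\gamma)>\Ex f(\gamma)+s)\le e^{-s^2/(2\ell^2)}$.
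\end{itemize}
Say that a family of vectors $(d_j)_{j\in I}$ \emph{covers} a vector $d$ if $d=\sum_{j\in I}\alpha_jd_j$ for some $\alpha$ with $\|\alpha\|_2\le1$.

\begin{lemma}[\textbf{Most vectors are covered}]\label{lem:cover}
If $d_0,\dots,d_M$ are exchangeable random vectors in $\R^S$ and $M\ge8S$, then $d_1,\dots,d_M$ cover $d_0$ with probability at least $3/4$.
\end{lemma}
\begin{proof}[\textbf{Proof}]
This is a leverage-score computation. Let $\Pi$ be the orthogonal projection of $\R^{M+1}$ onto the row space of the matrix with columns $d_j$. Then $d_i=\sum_j\Pi_{ji}d_j$ and $\sum_{j\ne i}\Pi_{ji}^2=\Pi_{ii}(1-\Pi_{ii})$. If $\Pi_{ii}\le1/2$, the coefficients $\alpha_j=\Pi_{ji}/(1-\Pi_{ii})$, $j\ne i$, represent $d_i$ and have squared norm $\Pi_{ii}/(1-\Pi_{ii})\le1$. Since $\operatorname{tr}\Pi\le S$, at most $2S$ of the vectors are not covered by the others. By exchangeability, $d_0$ is among them with probability at most $2S/(M+1)\le1/4$.
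\end{proof}

\begin{lemma}[\textbf{From signs to Gaussians}]\label{lem:gauss}
Let $\Omega\subseteq\R^r$ be convex with $\Pr(\varepsilon\in\Omega)\ge19/20$. For $0<\eta<1$ and $\rho=7\sqrt{\log(2r/\eta)}$, we have $\Pr(\gamma/\rho\in\Omega)\ge1-\eta$.
\end{lemma}
\begin{proof}[\textbf{Proof}]
The symmetric convex set $\Omega\cap(-\Omega)$ contains at least $9/10$ of the sign vectors. A proper subspace contains at most half of them, so this set spans $\R^r$ and has $0$ in its interior. Its gauge $\|\cdot\|$ is thus a seminorm, with $\Pr(\|\varepsilon\|>1)\le1/10$, and $\|x\|<1$ implies $x\in\Omega$.

If $\Ex\|\varepsilon\|\ge2$, the first two facts would give $\Pr(\|\varepsilon\|>1)\ge1/8$. Hence $\Ex\|\varepsilon\|\le2$ and $\Ex\|\varepsilon\|^2\le8$. The function $a\mapsto\Ex\|(a_j\varepsilon_j)_j\|$ is convex and equals $\Ex\|\varepsilon\|$ at every vertex of $[-1,1]^r$. Conditioning on the numbers $|\gamma_j|$ therefore gives
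\[
\Ex\|\gamma\|\le2\,\Ex\max_j|\gamma_j|\le2\sqrt{2\log(2r)}.
\]
The seminorm is the supremum of the linear functionals $\ip a\cdot$ that it dominates. Each of them has $\|a\|_2^2=\Ex\ip a\varepsilon^2\le8$, so the seminorm is $\sqrt8$-Lipschitz. With probability at least $1-\eta$, Gaussian concentration gives $\|\gamma\|\le2\sqrt{2\log(2r)}+4\sqrt{\log(1/\eta)}<\rho$.
\end{proof}

\subsection{Lower Bounds for Additive Memories}\label{app:lower}
Constants in this subsection depend only on $w$. Fix an additive memory and let $\delta=1-\pAR$. Parts (a) and (b) share the following construction.

\paragraph{Segments.}
Call a fact index $i$ \emph{interior} if $w<i\le n-2w$. Its \emph{segment} consists of the facts $i-w,\dots,i+w$, and its \emph{central value} is $v_i$. Every window containing the position of $v_i$ lies inside the segment. These windows contribute a total of $g(\sigma,v_i)$ to the state, where $\sigma$ lists the other tokens of the segment. The function $g$ is the same for all interior $i$.

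For $n\ge6w$, at least half of the indices are interior. So some interior $i_0$ has error at most $2\delta$, conditioned on the query being $k_{i_0}$. The interior indices congruent to $i_0$ modulo $2w+1$ have disjoint segments. Call these segments, other than that of $i_0$, \emph{slots}. For $n\ge C$ their number $r_0$ satisfies $cn\le r_0\le n$.

\paragraph{A pool of items.}
Fix $r\le r_0$ slots and an integer $M\ge r$ with $V/2\ge n+(2w+1)M$. The \emph{frame} consists of the facts outside these slots and outside the segment of $i_0$. It includes the last $w$ facts. Draw a frame, together with \emph{items} $(\sigma_j,v_j^+,v_j^-)$ for $j=0,\dots,M$. Each item is a segment with two candidate central values. All keys in this sample are uniformly random and distinct, and all values are independent and uniform. The vectors
\[
d_j=g(\sigma_j,v_j^+)-g(\sigma_j,v_j^-),\qquad j=0,\dots,M,
\]
are exchangeable.

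Given $J\subseteq[M]$ with $|J|=r$, signs $\varepsilon\in\{\pm1\}^J$ and a value $v$, build an input as follows. Use the frame, put $\sigma_0$ at $i_0$ with central value $v$, and fill the slots in order with $\sigma_j$, $j\in J$, with central values $v_j^{\varepsilon_j}$. Then query the key at $i_0$. The state at the query is
\begin{equation}\label{eq:state}
H(J,\varepsilon,v)=g(\sigma_0,v)+Z_J+\frac12\sum_{j\in J}\varepsilon_jd_j,
\end{equation}
where $Z_J$ does not involve $\varepsilon$, $v$ or $v_0^\pm$. We use Eq.~\ref{eq:state} to define $H(J,\varepsilon,v)$ for all $\varepsilon\in\R^J$.

The last window is determined by the frame and $\sigma_0$. Hence so is the set $\Gamma_v\subseteq\R^S$ of states that produce the answer $v$. These sets are disjoint, and each is convex, being defined by strict and weak affine inequalities. For fixed $J$, fixed signs $\varepsilon$, and $v=v_0^+$ or $v=v_0^-$, the input has the AR distribution conditioned on the query index $i_0$. Therefore
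\begin{equation}\label{eq:error}
\Pr\bigl(H(J,\varepsilon,v_0^\pm)\notin\Gamma_{v_0^\pm}\bigr)\le2\delta.
\end{equation}

\begin{proof}[\textbf{Proof of Thm.~\ref{thm:lower}(a)}]
Take $r=r_0$, $m=\lceil8S/r\rceil=O(\lambda)$ and $M=mr=O(\lambda n)$. The assumption on $V$ provides enough keys. Split $[M]$ into blocks $J_1,\dots,J_m$ of size $r$. We suppose that $\delta\le1/(160m)$ and derive a contradiction.

\paragraph{Many values survive every block.}
Call a block $J_b$ \emph{reliable} if $H(J_b,\varepsilon,v_0^+)\in\Gamma_{v_0^+}$ for at least $19/20$ of the sign vectors. By Eq.~\ref{eq:error} and Markov's inequality, some block is unreliable with probability at most $40m\delta\le1/4$. By Lem.~\ref{lem:cover}, with probability at least $1/2$ all blocks are reliable and $d_1,\dots,d_M$ cover $d_0$.

The value $v_0^+$ is uniform and independent of the rest of the sample. We can thus fix the rest so that this event holds for all $v_0^+$ in a set $\mathcal G$ of at least $V/4$ values. The vectors $d_1,\dots,d_M$ and $Z_{J_b}$, and the sets $\Gamma_v$, are now fixed. For each $v\in\mathcal G$ there is $\alpha(v)\in\R^M$ with
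\begin{equation}\label{eq:span}
g(\sigma_0,v)=g(\sigma_0,v_0^-)+\sum_{j=1}^M\alpha_j(v)\,d_j,\qquad\|\alpha(v)\|_2\le1.
\end{equation}

\paragraph{Averaging the blocks.}
Fix $v\in\mathcal G$. Let $\gamma$ be standard Gaussian in $\R^M$, and let $\rho=7\sqrt{\log(4M)}$. Apply Lem.~\ref{lem:gauss} with $\eta=1/(2m)$ to each convex set $\{\xi\in\R^{J_b}:H(J_b,\xi,v)\in\Gamma_v\}$. With probability at least $1/2$, all $m$ points $H(J_b,\gamma_{J_b}/\rho,v)$ lie in $\Gamma_v$, and then so does their average. By Eqs.~\ref{eq:state} and~\ref{eq:span}, this average is $T(\alpha(v)+s\gamma)$, where
\[
s=\frac1{2m\rho},\qquad T(\xi)=g(\sigma_0,v_0^-)+\frac1m\sum_{b=1}^mZ_{J_b}+\sum_{j=1}^M\xi_jd_j.
\]
The map $T$ does not depend on $v$, so the sets $\Omega_v=T^{-1}(\Gamma_v)$ are disjoint. We have shown that $\mu_v(\Omega_v)\ge1/2$, where $\mu_v=\mathcal N(\alpha(v),s^2I_M)$.

\paragraph{Counting codewords.}
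Let $\mu=\mathcal N(0,s^2I_M)$. By the Cauchy--Schwarz inequality,
\[
\frac14\le\mu_v(\Omega_v)^2\le\mu(\Omega_v)\int\Bigl(\frac{d\mu_v}{d\mu}\Bigr)^2d\mu
=\mu(\Omega_v)\,e^{\|\alpha(v)\|_2^2/s^2}\le\mu(\Omega_v)\,e^{1/s^2}.
\]
Summing over $v\in\mathcal G$ gives $V/16\le e^{1/s^2}$. Thus
\[
\log V\le\log16+196\,m^2\log(4M)=O\bigl(\lambda^2\log(\lambda n)\bigr),
\]
which contradicts the assumption when $C$ is large. Hence $\delta>1/(160m)\ge c/\lambda$.
\end{proof}

\begin{proof}[\textbf{Proof of Thm.~\ref{thm:lower}(b)}]
We show that the other facts can outweigh the difference between two candidate values.

\paragraph{Parameters.}
For an integer $1\le R\le r_0$, let $s=\lfloor r_0/R\rfloor$ and $m=\lceil8S/s\rceil$. Then $m\le1+16SR/r_0\le C_1\lambda R$ for a constant $C_1$. Choose $R=\lceil16C_1\lambda\rceil$, which is allowed since $n\ge C\lambda$. This gives $R^2\ge16m$. Take $r=Rs$ and $M=Rms=O(\lambda^2n)$. The assumption on $V$ provides enough keys. Split $[M]$ into $R$ \emph{parts}, and each part into $m$ \emph{groups} of size $s$.

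Each part has at least $8S$ items. By Lem.~\ref{lem:cover} and Markov's inequality, at least $R/2$ parts cover $d_0$ with probability at least $1/2$. Let $\mathcal E$ be the event that this holds and $v_0^+\ne v_0^-$. Then $\Pr(\mathcal E)\ge1/2-2/V\ge1/4$.

\paragraph{An event that forces an error.}
Independently of the sample, form $J$ by choosing one uniform group from each part, and choose uniform signs $\varepsilon$. Let $f$ be the linear part of the affine function $H\mapsto y(v_0^+)-y(v_0^-)$ at the query, and let $Y=\sum_{j\in J}\varepsilon_jf(d_j)$.

Suppose that $\mathcal E$ holds and that both $H(J,-\varepsilon,v_0^+)$ and $H(J,\varepsilon,v_0^-)$ are answered correctly. The logit difference is then nonnegative at the first state and nonpositive at the second. It is not zero at both, since ties are broken consistently. Subtracting gives $f(d_0)-Y>0$. By Eq.~\ref{eq:error},
\[
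\Pr\bigl(\mathcal E\text{ and }Y\ge f(d_0)\bigr)\le4\delta.
\]

\paragraph{Its probability.}
Fix a sample in $\mathcal E$. The \emph{weight} of a group is $(\sum_jf(d_j)^2)^{1/2}$, summed over its items. In a part that covers $d_0$, Cauchy--Schwarz shows that the heaviest group has weight at least $|f(d_0)|/\sqrt m$.

A sum with random signs has fourth moment at most three times its squared variance. By Paley--Zygmund and symmetry, the signed sum over a group is at least half of its weight with probability at least $3/32$. So, with probability at least $(3/(32m))^R$, every part supplies a heaviest group and every one of these groups has such a sum. In that case
\[
Y\ge\frac R2\cdot\frac{|f(d_0)|}{2\sqrt m}\ge|f(d_0)|.
\]
Hence $\delta\ge\frac1{16}(3/(32m))^R$. Since $R=O(\lambda)$, $m=O(\lambda^2)$ and $\lambda\ge2$, this is at least $\lambda^{-C\lambda}$.
\end{proof}

\begin{proof}[\textbf{Proof of Thm.~\ref{thm:lower}(c)}]
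Condition on all keys and on the last $w$ values. For each of the $n$ possible queries, the logits are then fixed affine functions of the state $H_{2n}\in\R^S$. This is the only property of the model that we use. It also holds for Eq.~\ref{eq:selective}, with $S=D_{\rm in}N$.

The list of $n$ answers is determined by the signs, in $\{-,0,+\}$, of $T=n\binom V2$ affine functions. Let $F(T,S)$ be the largest possible number of sign patterns. Adding one function splits only the cells that its hyperplane cuts, each into at most three. Thus $F(T,S)\le F(T-1,S)+2F(T-1,S-1)$, with $F(0,S)=F(T,0)=1$. By induction, $F(T,S)\le(2T+1)^S\le V^{3S}$.

A fixed list agrees with the $n-w$ remaining values in at least $j$ places with probability at most $(2n/V)^j\le V^{-j/4}$, using $V\ge2n^2$ and $V\ge4$. A union bound over the lists gives
\[
n\,\pAR\le w+\sum_{j\ge1}\min\{1,V^{3S-j/4}\}\le w+12S+3.\qedhere
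\]
\end{proof}

\subsection{Matching Scaling Laws}\label{app:law}
\begin{proof}[\textbf{Proof of Thm.~\ref{thm:law}}]
After padding with zero coordinates, every model in the definition of $p^*(S)$ is an additive memory of dimension $S$ and window $2$. For $S\ge15$, put $M=\lfloor\sqrt{S/15}\rfloor$, so that $S/60\le M^2\le S/15$. Thm.~\ref{thm:main} with $M_k=M_v=M$ gives
\begin{equation}\label{eq:achieve}
1-p^*(S)\le2n/M^2\le120n/S.
\end{equation}

\paragraph{Part (i).}
If $S/n\to\infty$, then $p^*(S)\to1$ by Eq.~\ref{eq:achieve}. Otherwise $\lambda$ is bounded along a subsequence. There the assumptions of Thm.~\ref{thm:lower}(b) eventually hold, and the error stays bounded away from zero.

\paragraph{Part (ii), upper bound.}
For large $C$, the assumption on $V$ implies $V\ge2n^2\ge8n$. If $S\ge n$, then $\lambda\le3S/n$ and Thm.~\ref{thm:lower}(a) bounds the odds by $O(S/n)$. If $S<n$, then (a) bounds the error below by a constant, and (c) gives $p^*(S)=O(S/n)$.

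\paragraph{Part (ii), lower bound.}
If $M^2\ge4n$, then Eq.~\ref{eq:achieve} shows that the odds are at least $M^2/(4n)$. Otherwise we store only some of the keys. Keep $\lfloor M^2V/(8n)\rfloor$ keys, spread them evenly over the $M$ key buckets, and embed all other keys as zero. The kept fraction $\theta$ lies between $M^2/(8n)$ and $M^2/(4n)$.

Given that the query is kept, another stored key is a kept key of the same bucket with probability at most $\theta/M$. Its value shares the bucket of $v^*$ with probability at most $2/M$. So a collision has probability at most $2n\theta/M^2\le1/2$. Discarded keys contribute nothing to the logits, so the argument of App.~\ref{app:main} applies and gives $p^*(S)\ge\theta/2\ge M^2/(16n)$. In both cases the odds are at least $S/(960n)$.
\end{proof}

\end{document}
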